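# A SHORT PROOF OF THE COVARIANCE CONDITION FOR GLOBAL APPROXIMATION OF MODEL

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parameter estimation, model approximation, exponential family, relative entropy, covariance inequality.

## Abstract

A model on a finite sample space can be approximated by projecting each sampling distribution onto an exponential family with the same mean of a chosen statistic. Suppose that, at every mean value, the covariance of the statistic in this family dominates its covariance in the family through the sampling distribution. A theorem of Kulhavý states that the projection then cannot increase the relative entropy between the compressed data and the model. The paper proves the theorem by one completion of a square and the nonnegativity of relative entropy. Boundary values of the statistic and linearly dependent components need no separate treatment.

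## 1 Introduction

A recursive estimator that stores only a few sample averages usually has to work with an approximate model. Kulhavý [1] proposed to choose the approximation so that it never overstates the relative entropy between the stored data and a sampling distribution. His main result [1, Theorem 2], for independent and identically distributed data on a finite set, derives this global property from an inequality between covariance matrices.

Such comparisons have been approached in several ways. The argument in [1] differentiates relative entropy along rays in the space of mean values. It then appeals to a convexity property that can fail (see Section 5.2), although integration along the rays repairs this step. The closest later result is due to Grünwald, Lardy, Hao, Bar-Lev and de Jong [2, Theorem 1]. They show by convex duality that, under regularity assumptions, two exponential families have ordered covariances if and only if they have ordered divergences. For a scalar statistic, the comparison can be read from an integral formula [3, Lemma 1]. A counterpart for convex functions appears in [4, Propositions 3.3 and 3.4].

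All these arguments work with inverse covariances or Hessians, and they compare divergences between *members* of exponential families. To reach the theorem of [1], one must also identify these divergences with constrained minima. One must further deal with observed averages that are the mean of no member.

The paper shows that it is enough to compare two *normalizing constants*. Both models are moved along their exponential families so that their common mean approaches the observed average on a straight line. The logarithms of the two constants then differ by a monotone function, and the theorem follows at once. The theorem and the idea of moving along a ray belong to [1]. The contribution here is the shorter argument.

## 2 Data Compression

Let $\mathcal X$ be a finite set, $\{S_\theta:\theta\in\mathcal T\}$ a family of distributions on it, and $h:\mathcal X\to\mathbb R^n$ an arbitrary function. We write $\mathrm E_R h=\sum_x R(x)\,h(x)$. A prime denotes transposition, and $A\ge B$ means that $A-B$ is positive semidefinite.

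The *relative entropy* of distributions $R$ and $S$ is

$$D(R\|S)=\sum_{x:\,R(x)>0}R(x)\log\frac{R(x)}{S(x)} .$$

It is finite exactly when the support of $R$ lies in that of $S$.

**Lemma 1:** $D(R\|S)\ge0$ for all distributions $R$ and $S$.

*Proof:* Apply $\log u\le u-1$ to $u=S(x)/R(x)$ and average with respect to $R$. ∎

When only the sample average $\bar h$ of $h$ is stored, the empirical distribution is known to lie in

$$\mathcal R_{\bar h}=\{R:\mathrm E_R h=\bar h\}.$$

We call $\bar h$ *possible* if this set is nonempty, that is, if $\bar h$ belongs to the convex hull of $h(\mathcal X)$, boundary included. The quantity to be compared is

$$D(\mathcal R_{\bar h}\|S)=\min_{R\in\mathcal R_{\bar h}}D(R\|S).$$

## 3 Approximation of Model

### 3.1 Exponential Family

The exponential family through a distribution $O$ consists of

$$W_{O,\lambda}(x)=O(x)\exp\bigl(\lambda'h(x)-\psi_O(\lambda)\bigr),\qquad \psi_O(\lambda)=\log\sum_x O(x)\exp\bigl(\lambda'h(x)\bigr),$$

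for $\lambda\in\mathbb R^n$. Taking any member as the origin gives the same family. Differentiation of the finite sum shows that

$$\nabla\psi_O(\lambda)=\mathrm E_{W_{O,\lambda}}h,\qquad \nabla^2\psi_O(\lambda)=\mathrm{Cov}_{W_{O,\lambda}}(h).\tag{1}$$

If $D(R\|O)<\infty$, substitution in the definition of relative entropy gives

$$D(R\|W_{O,\lambda})=D(R\|O)-\lambda'\,\mathrm E_R h+\psi_O(\lambda).\tag{2}$$

This identity is classical; see [5] for a recent account built on it.

### 3.2 Parameterization by the Mean

Let $\mathcal H_O$ be the set of means $\mathrm E_M h$ of distributions $M$ having the same support as $O$. The next fact is standard [6, Chapter 3] and is presupposed by the statement of the theorem. Its proof is included for completeness.

**Lemma 2:** Every $\hat h\in\mathcal H_O$ is the mean of $h$ under exactly one member of the family through $O$. The parameter $\lambda$ of this member can be chosen as a smooth function of $\hat h$ that vanishes at $\hat h=\mathrm E_O h$.

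*Proof:* Let $x,y$ range over the support of $O$, and let $L$ be the span of the vectors $h(x)-h(y)$. The component of $\lambda$ orthogonal to $L$ does not affect $W_{O,\lambda}$, so we take $\lambda\in L$.

Write $\hat h=\mathrm E_M h$, where $M$ has the support of $O$. For $\lambda\ne0$, the function $\lambda'(h(x)-\hat h)$ is nonconstant with zero $M$-mean, so it is positive somewhere. By compactness of the unit sphere, its maximum is at least $\varepsilon|\lambda|$ for some $\varepsilon>0$ independent of $\lambda$. Hence $\psi_O(\lambda)-\lambda'\hat h$ tends to infinity with $|\lambda|$ and attains a minimum on $L$.

By (1), the gradient $\mathrm E_{W_{O,\lambda}}h-\hat h$ lies in $L$, and the Hessian is positive definite on $L$. The minimizer is therefore the only $\lambda\in L$ giving the mean $\hat h$. In particular, it is zero for $\hat h=\mathrm E_O h$. The inverse function theorem shows that $\mathcal H_O$ is open in $\hat h+L$ and that the minimizer depends smoothly on $\hat h$. ∎

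We denote this member by $W_O^{\hat h}$ and the covariance matrix of $h$ under it by $\mathrm{Cov}_{O,\hat h}(h)$. The *approximate sampling distribution* $\hat S_\theta$ is the member with $\mathrm E_{\hat S_\theta}h=\mathrm E_{S_\theta}h$.

## 4 Covariance Condition

### 4.1 The Theorem

**Theorem 1** ([1, Theorem 2])**:** Suppose that, for every $\theta\in\mathcal T$ and every $\hat h\in\mathcal H_{S_\theta}$, we have $\hat h\in\mathcal H_O$ and

$$\mathrm{Cov}_{O,\hat h}(h)\ge\mathrm{Cov}_{S_\theta,\hat h}(h).\tag{3}$$

Then, for every $\theta\in\mathcal T$ and every possible $\bar h$,

$$D(\mathcal R_{\bar h}\|\hat S_\theta)\le D(\mathcal R_{\bar h}\|S_\theta).\tag{4}$$

The requirement $\hat h\in\mathcal H_O$ only says that the left side of (3) is defined. It holds automatically when $O$ and $S_\theta$ are strictly positive.

*Proof:* Fix $\theta$ and drop it from the notation. Subtracting a constant from $h$ changes neither the families nor the covariances, so assume $\bar h=0$. Take any $R\in\mathcal R_0$ with $D(R\|S)<\infty$. If there is none, (4) is trivial. Put $m=\mathrm E_S h=\mathrm E_{\hat S}h$.

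For $0<t\le1$, the mixture $tS+(1-t)R$ has the support of $S$ and the mean $tm$. Thus $tm\in\mathcal H_S\subset\mathcal H_O$. By Lemma 2, there are smooth $a(t)$ and $b(t)$, vanishing at $t=1$, such that

$$U_t=W_{\hat S,a(t)}\qquad\text{and}\qquad V_t=W_{S,b(t)}$$

both have the mean $tm$. Their covariance matrices $A(t)$ and $B(t)$ satisfy $A\ge B$ by (3). Put $\alpha(t)=\psi_{\hat S}(a(t))$ and $\beta(t)=\psi_S(b(t))$.

Let a dot denote $\mathrm d/\mathrm dt$. By (1) and the chain rule,

$$\dot\alpha=t\,\dot a'm,\qquad \dot\beta=t\,\dot b'm,\qquad A\dot a=m=B\dot b .$$

Consequently,

$$\frac{\dot\beta-\dot\alpha}{t}=(\dot b-\dot a)'m=(\dot b-\dot a)'B(\dot b-\dot a)+\dot a'(A-B)\dot a\ \ge\ 0.\tag{5}$$

To check the second equality, expand its right side: the terms $\dot a'B\dot a$ cancel and $\dot b'm-2\dot a'm+\dot a'm$ remains. Since $\alpha(1)=\beta(1)=0$, we obtain $\beta\le\alpha$ on $(0,1]$. Now (2) and Lemma 1 give

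$$-\alpha(t)\le-\beta(t)=D(R\|S)-D(R\|V_t)\le D(R\|S).\tag{6}$$

By compactness of the probability simplex, $U_t$ converges to a distribution $U$ along some sequence $t\to0$. This $U$ belongs to $\mathcal R_0$ and vanishes wherever $\hat S$ does. By (2) and (6),

$$D(U\|\hat S)=D(U\|U_t)-\alpha(t)\le D(U\|U_t)+D(R\|S).\tag{7}$$

Along the sequence, each of the finitely many terms of $D(U\|U_t)$ tends to zero. Hence $D(\mathcal R_0\|\hat S)\le D(U\|\hat S)\le D(R\|S)$, and minimizing over $R$ gives (4). ∎

### 4.2 Size of the Gap

The same computation shows how much is lost by the approximation.

**Corollary 1:** Under the assumptions of Theorem 1, let $D(\mathcal R_{\bar h}\|S_\theta)$ be finite. Then, in the notation of the proof,

$$D(\mathcal R_{\bar h}\|S_\theta)-D(\mathcal R_{\bar h}\|\hat S_\theta)=\int_0^1 t\,\Bigl[(\dot b-\dot a)'B(\dot b-\dot a)+\dot a'(A-B)\dot a\Bigr]\,\mathrm dt .$$

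*Proof:* By (2) and Lemma 1, $-\alpha(t)\le D(\mathcal R_0\|\hat S)$ for all $t$. By the equality in (7), every sequence $t\to0$ has a subsequence along which $-\alpha(t)$ tends to $D(U\|\hat S)$ for some $U\in\mathcal R_0$. Thus $-\alpha(t)\to D(\mathcal R_0\|\hat S)$. In the same way, $-\beta(t)\to D(\mathcal R_0\|S)$. Multiply (5) by $t$ and integrate. ∎

### 4.3 Relation to Earlier Proofs

Every argument discussed in Section 1 needs the parameterization by the mean or its convex-analytic counterpart. Beyond that, a derivation of Theorem 1 along the lines of [2] has five steps:

1. Identify the Hessian of each divergence with an inverse covariance matrix.
2. Use the fact that inversion reverses the matrix order.
3. Pass from second derivatives to first derivatives, and from these to the divergences.
4. Use the projection identity $D(\mathcal R_{\bar h}\|S)=D(W_S^{\bar h}\|S)$ in both families.
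5. Extend the result to boundary values of $\bar h$, where $W_S^{\bar h}$ does not exist.

The repaired argument of [1] needs only one integration in step 3. It retains the inverse matrices and steps 2, 4 and 5.

In the present proof, the line (5) replaces steps 1–3, and it is valid for singular $A$ and $B$. The lines (6) and (7) replace steps 4 and 5. They do not identify either constrained minimizer, and they read the same for interior and boundary values.

The individual devices are old. The derivatives $\dot\alpha$ and $\dot\beta$ are the radial derivatives of [1, Lemma 4], written without inverses. The completed square is the one behind the Cramér–Rao inequality. Passing to limit points of an exponential family is also a familiar technique [7].

## 5 Illustrative Examples

In both examples, $\mathcal X=\{1,2,3\}$ and $h\equiv[1,-1,0]$.

### 5.1 A Boundary Value of the Statistic

Following [1, Section 7.1], take

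$$S_\theta\equiv[0.1+0.4\theta,\ 0.5-0.4\theta,\ 0.4],\quad 0\le\theta\le1,\qquad O\equiv[0.3,\,0.3,\,0.4].$$

The ratio $\kappa(W)=W(1)W(2)/W(3)^2$ is constant on each exponential family. If $W$ has the mean $\hat h$ and $s=W(1)+W(2)$, then

$$\kappa(W)=\frac{s^2-\hat h^2}{4(1-s)^2},\qquad \mathrm{Var}_W(h)=s-\hat h^2 .$$

At a fixed mean, both quantities increase with $s$. Since $\kappa(S_\theta)\le 9/16=\kappa(O)$, the condition (3) holds.

A sample consisting only of ones has positive probability for every sample size. It gives $\bar h=1$, which is the mean of no member of either family. Theorem 1 applies nevertheless and yields $\hat S_\theta(1)\ge S_\theta(1)$.

### 5.2 Failure of Convexity

The proof of [1, Lemma 3] treats $\delta(\hat h)=D(W_O^{\bar h}\|W_O^{\hat h})$ as a convex function of $\hat h$. For a scalar statistic, (1) and (2) give

$$\frac{\mathrm d\delta}{\mathrm d\hat h}=\frac{\hat h-\bar h}{\mathrm{Var}_{O,\hat h}(h)} .$$

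Take $\bar h=-1/2$ and $O\equiv[1,1,18]/20$, which has mean $0$ and variance $1/10$. The member $W_{O,\log3}\equiv[9,1,54]/64$ has mean $1/8$ and variance $9/64$. The derivative therefore equals $5$ at $\hat h=0$ and $40/9<5$ at $\hat h=1/8$, so $\delta$ is not convex.

This affects only the printed argument. The proof in Section 4 makes no use of this convexity.

## 6 Concluding Remarks

On a finite sample space, the covariance condition acts through a single scalar inequality between two normalizing constants. The relative entropy bound (4) follows from it for every possible value of the statistic. For given $\theta$ and $\bar h$, the proof uses (3) only on the segment from the model mean towards $\bar h$, and only in the direction $\dot a(t)$.

Finiteness of $\mathcal X$ is used in Section 3 and in the limit taken in (7). General sample spaces are treated in [2], under regularity assumptions and for means attained within the families. Dependent data are not considered here.
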